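\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\e}{{\rm e}}
\renewcommand{\d}{{\rm d}}
\newcommand{\pd}{\partial}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ep}{\epsilon}
\newcommand{\ve}{\varepsilon}

\begin{document}

\title{Stability forces even spacing and caps memory capacity in large Heaviside neural fields with wizard hat coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bump attractor models store each item in working memory as a localized region of neural activity. Their capacity has been estimated by constructing evenly spaced multi-bump solutions, which leaves open whether these are stable and whether irregular arrangements could do better. We answer both questions for the noise-free Amari field with a Heaviside firing rate, a positive threshold, and the weight function $\A(1-|x|)\e^{-|x|}$. On the line, every linearly stable stationary state is the rest state, a single bump, or an evenly spaced array of identical bumps. No symmetry, periodicity, or separation of bumps is assumed. The same holds, with the periodized weight, on every ring longer than an absolute constant, which we do not compute. A closed-form inequality decides which arrays are stable. Stationary arrays become arbitrarily dense as the synaptic strength $\A$ grows, but the stable capacity of a long ring of circumference $2L$ saturates at $2L/d_*+O(1)$, where $d_*\approx4.038$. On the line, we also prove even spacing for a two-parameter family of differences of exponentials.

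\medskip\noindent
{\bf Keywords:} bump attractor, working memory, capacity, interface methods, crystallization
\end{abstract}

\section{Introduction}

Working memory (WM) holds a limited amount of information for a limited time. Slot models attribute the first limit to a fixed number of storage sites \citep{luck97}, whereas resource models let precision fall gradually with the number of items \citep{bays08}. In a recurrent network that represents items by bumps of persistent activity, the debate leads to a mathematical question. Which arrangements of bumps can the network hold stably, and how many bumps can they contain?

\citet{krishnan18} approached this question using a neural field with balanced excitation and inhibition. They estimated capacity as the largest number of identical, evenly spaced bumps satisfying the threshold condition, and found that it increases with synaptic strength. Their noisy simulations behaved differently, retaining about 60--70 bumps with little dependence on synaptic strength. The estimate does not test the stability of the arrays it counts, and it does not consider bumps of unequal width or spacing.

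Earlier stability results for this type of model also begin with a prescribed form of solution. \citet{amari77} analyzed single bumps. \citet{laing03} found pairs of equal bumps under lateral inhibition, all unstable in the cases they examined, while oscillatory weights can support stable groups of bumps \citep{laing02}. \citet{kolodina17} reduced the spectrum of a periodic solution with one bump per period to a $2\times2$ matrix symbol, and located stability boundaries numerically in examples. We know of no previous classification of all stable states of a Heaviside field on the line with a decaying lateral inhibitory weight.

The problem is also one of crystallization, since bump edges interact like charges of alternating sign. One-dimensional crystallization theorems mostly concern global energy minimizers \citep{muller93,giuliani09,betermin20}. Local minimizers are understood for the sharp interface diblock copolymer energy, whose nonlocal part reduces to a second order equation \citep{ren03}. A memory may reside in any local minimum, and both excitation and inhibition are nonlocal here, so these results do not apply.

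We show that stability alone forces even spacing in the noise-free model of \citet{krishnan18}. Theorem~\ref{line} lists all linearly stable states on the line. Theorem~\ref{ring} proves even spacing on all rings longer than an absolute constant, for the periodized weight, and bounds the number of bumps on rings of circumference at least six. Theorem~\ref{cap} determines exactly which evenly spaced arrays are stable, and hence the capacity of long rings. Theorem~\ref{twoexp} extends even spacing on the line to the weights $a\e^{-\sigma|x|}-\e^{-|x|}$ with $\sigma>1$ and $a\ge\sqrt\sigma$.

The main step is an exact change of variables. It turns the interface equations, in which every edge interacts with every other, into a nearest neighbor lattice equation with convex nonlinearity. We then adapt two ideas from elliptic equations: the stable solution of a convex problem is its minimal solution \citep{crandall75,dupaigne11}, and cutoff functions turn stability into rigidity in low dimensions \citep{bcn97}. The ring needs a further argument because its total length is fixed.

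\section{Neural field model of multi-item working memory}

\subsection{Model definition}

The synaptic input $u(x,t)$ obeys
\begin{align}
\pd_t u=-u+w*H(u-\theta),\qquad w(x)=\A(1-|x|)\e^{-|x|}, \label{field}
\end{align}
where $H$ is the Heaviside function, $\A,\theta>0$, and the convolution is over $\mathbb R$. A state of the ring $[-L,L)$ is a $2L$-periodic function, which amounts to using the periodized weight $w_L(x)=\sum_n w(x+2nL)$. \citet{krishnan18} instead cut $w$ off at distance $L$, and pass to the line for their capacity calculation. The two ring weights differ by $O(\A L\e^{-L})$, and our ring statements concern $w_L$. Dividing $u$ by $\A$, we take the amplitude of $w$ to be one and the threshold to be
\[
\tau=\theta/\A .
\]

\subsection{Stationary states and their stability}\label{stabsec}

A stationary state satisfies $U=w*\chi$ with $\chi=H(U-\tau)$, and is $C^1$ because $w'\in L^1$. It is \emph{regular} if $U'\ne0$ wherever $U=\tau$. Its threshold crossings, or \emph{edges}, then form a discrete increasing sequence $x_k$, and the signs $\ep_k={\rm sign}\,U'(x_k)$ alternate. The interval $I_k=(x_k,x_{k+1})$, of length $\ell_k$, is a \emph{bump} if $\chi=1$ there and a \emph{gap} otherwise. An \emph{array} is a periodic pattern in which all bumps have one length and all gaps have one length.

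Linearizing Eq.~(\ref{field}) shows that small displacements $X_i$ of the edges obey $|U'(x_i)|\,\d X_i/\d t=-\frac12\pd\mathcal Q/\pd X_i$, where
\begin{align}
\mathcal Q(X)=\sum_i|U'(x_i)|X_i^2-\sum_{i,j}\ep_i\ep_jw(x_i-x_j)X_iX_j . \label{form}
\end{align}
We call a state \emph{stable} if it is regular and $\mathcal Q\ge0$. This is the usual linear stability, with neutral modes allowed. On the line, $X$ ranges over finitely supported sequences. On a ring with $N$ bumps, $X$ is $2N$-periodic and the sum over $i$ runs over one period.

Regularity excludes no $L^1$-local minimizer of the Lyapunov functional $-\frac12\langle\chi,w*\chi\rangle+\tau\int\chi$, whose second variation is $\mathcal Q$. Within distance $\ve$ of a point where $U=\tau$ and $U'=0$, there is a set of measure $\ve$ on which $\chi$ is constant. Switching $\chi$ on that set costs $o(\ve^2)$ in the linear term and gains a fixed multiple of $\ve^2$ in the quadratic term.

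A stable state on the line has a bounded density of edges. Indeed, if $m$ edges lie in an interval so short that $w(x_i-x_j)\ge w(0)/2$, then taking $X_i=\ep_i$ on them gives $m\le2\|w'\|_1/w(0)$. All the series over edges below therefore converge absolutely, and the matrices they define decay exponentially away from the diagonal.

Since $U'(x)=\sum_j\ep_jw(x-x_j)$, we have $\mathcal Q=\sum_{i<j}(-1)^{j-i}w(x_j-x_i)(X_j-X_i)^2$. In terms of the length changes $\eta_k=X_{k+1}-X_k$,
\begin{align}
\mathcal Q=\langle\eta,G\eta\rangle,\qquad
G_{kl}=\sum_{i\le\min(k,l)}\ \sum_{j>\max(k,l)}(-1)^{j-i}w(x_j-x_i). \label{Gdef}
\end{align}
On a ring, stability means that $G\ge0$ on periodic sequences with $\sum\eta_k=0$. On the line, it means that $G\ge0$ on all of $\ell^2$. This is clear if there are finitely many edges. Otherwise it follows because finitely supported sequences of sum zero are dense in $\ell^2$.

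\section{Reduction to a nearest neighbor chain}

\subsection{Interface coordinates}\label{coord}

This subsection applies to any pattern $\chi$ with a bounded density of edges, stationary or not, with $\ep_k$ the jump of $\chi$ at $x_k$. For $s>0$ let $v_s=\frac s2\e^{-s|x|}*\chi$, so that $v_s''=s^2(v_s-\chi)$. On $I_k$,
\[
v_s-\chi=\tfrac12\sum_{j>k}\ep_j\e^{-s(x_j-x)}-\tfrac12\sum_{i\le k}\ep_i\e^{-s(x-x_i)} .
\]
Our coordinate for $I_k$ is the constant value there of
\[
p_k(s)=(v_s-\chi)^2-(v_s'/s)^2 .
\]
This quantity vanishes on an unbounded interval. For bounded intervals, define
\[
M_{kl}(s)=\sum_{i\le\min(k,l)}\ \sum_{j>\max(k,l)}(-1)^{j-i-1}\e^{-s(x_j-x_i)} .
\]
The formula for $v_s-\chi$ gives
\begin{align}
p_k=M_{kk}\in(0,\e^{-s\ell_k}],\qquad \pd p_k/\pd\ell_l=-sM_{kl}. \label{pM}
\end{align}
We also need the normalized slope at an edge, $\gamma_k(s)=2\ep_kv_s'(x_k)/s$. It equals
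\begin{align}
\gamma_k(s)=\sum_j(-1)^{j-k}\e^{-s|x_j-x_k|}
=\int_0^\infty s\e^{-sy}\,\ep_k[\chi(x_k+y)-\chi(x_k-y)]\,\d y . \label{gam}
\end{align}
At an edge, $p_{\rm gap}=v_s^2-\gamma_k^2/4$ and $p_{\rm bump}=(1-v_s)^2-\gamma_k^2/4$. Hence
\begin{align}
p_{\rm gap}-p_{\rm bump}=2v_s(x_k)-1,\qquad |\gamma_k|=\Gamma(p_{k-1},p_k), \label{match}
\end{align}
where $\Gamma(p,q)=\sqrt{(1-p-q)^2-4pq}$. Also $\sqrt{p_{k-1}}+\sqrt{p_k}\le1$, with strict inequality if $\gamma_k\neq0$.

On the domain $\mathcal D=\{p,q\ge0:\sqrt p+\sqrt q<1\}$, expanding a geometric series gives
\begin{align}
\frac1{\Gamma(p,q)}=\frac1{2\pi}\int_0^{2\pi}\frac{\d\phi}{1-|\sqrt p+\sqrt q\,\e^{i\phi}|^2}
=\sum_{i,j\ge0}\binom{i+j}{i}^2p^iq^j . \label{series}
\end{align}
Thus $n(p,q)=\int_0^q\Gamma(p,q')^{-1}\d q'$ is a power series with nonnegative coefficients. For a sequence $p$, put
\[
n_k(p)=n(p_k,p_{k-1})+n(p_k,p_{k+1}),\qquad \Lambda_k(p)=-\log p_k-n_k(p).
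\]

\begin{lemma}\label{red}
Suppose that the edges are indexed by $\mathbb Z$ and that $\gamma_k(s)>0$ for all $k$. Then
\begin{align}
s\ell_k=\Lambda_k(p(s)). \label{len}
\end{align}
The tridiagonal matrix $B=-\pd\Lambda/\pd p$ satisfies $BM=MB=I$. It is the sum, over neighboring pairs $(p,q)=(p_k,p_{k+1})$, of the positive definite blocks
\begin{align}
\begin{pmatrix}\coth D/(2p)&1/\Gamma\\ 1/\Gamma&\coth D/(2q)\end{pmatrix},
\qquad \sinh D=\frac{\Gamma(p,q)}{2\sqrt{pq}} . \label{block}
\end{align}
\end{lemma}

\begin{proof}
On $I_k$ we have $|v_s-\chi|=\sqrt{p_k}\cosh(s(x-o_k))$, and the center $o_k$ lies inside $I_k$ because $\gamma_k,\gamma_{k+1}>0$. By Eq.~(\ref{match}), $s$ times the distance from $o_k$ to the edge shared with $I_{k\pm1}$ is $\lambda(p_k,p_{k\pm1})$, where
\[
\cosh\lambda(p,q)=\frac{1+p-q}{2\sqrt p},\qquad \sinh\lambda(p,q)=\frac{\Gamma}{2\sqrt p}.
\]
Differentiation gives $\pd_q\lambda=-1/\Gamma$ and $\pd_p\lambda=-(1-p-q)/(2p\Gamma)=-\coth D/(2p)$. Since $\lambda(p,0)=-\frac12\log p$, we obtain $\lambda=-\frac12\log p-n(p,q)$. This proves Eqs.~(\ref{len}) and (\ref{block}). The block has determinant $1/(4pq)>0$. Differentiating Eq.~(\ref{len}) in $\ell_l$ and using Eq.~(\ref{pM}) gives $BM=I$, and both matrices are symmetric.
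\end{proof}

\subsection{A convex lattice equation}

A dot now denotes $\pd_s$ at $s=1$, and quantities without an argument are evaluated at $s=1$. Since $w=\pd_s(s\e^{-s|x|})$ at $s=1$,
\begin{align}
U=2\dot v,\qquad |U'(x_k)|=\gamma_k+\dot\gamma_k,\qquad G=-M-\dot M . \label{dots}
\end{align}
Call $P_k=-\dot p_k$ the \emph{pressure} in $I_k$. By Eq.~(\ref{match}), the threshold condition at an edge says that the pressure in the bump exceeds that in the gap by $\tau$. A stationary state therefore has a single number $P$ such that
\begin{align}
P_k=P\ \text{ in every gap},\qquad P_k=P+\tau\ \text{ in every bump}. \label{press}
\end{align}
This includes unbounded intervals, whose pressure is zero. Moreover,
\begin{align}
G_{kk}=P_k-p_k . \label{Gkk}
\end{align}

Displacing a single edge of a stable state gives $|U'(x_k)|\ge1$ on the line. On a ring with $L\ge3$ it gives $|U'(x_k)|\ge w_L(0)=\coth L-L/\sinh^2L>0.97$. By Eq.~(\ref{gam}), $\dot\gamma_k\le\int_0^\infty|1-y|\e^{-y}\d y=2/\e$. In both cases,
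\begin{align}
\gamma_k\ge1/5 . \label{slope}
\end{align}
So Lemma~\ref{red} applies to these stable states whenever their edges are indexed by $\mathbb Z$, and all neighboring pairs lie in $\Omega=\{(p,q)\in\mathcal D:\Gamma\ge1/5\}$. This is a compact subset of $\mathcal D$, so each derivative of $n$ is bounded there by an absolute constant. By Eq.~(\ref{series}), $\Omega$ is convex in the variables $(\log p,\log q)$ and is preserved when $p$ or $q$ is decreased.

Differentiating Eq.~(\ref{len}) in $s$ gives $\ell_k=\sum_lB_{kl}P_l$. We equate this with $\Lambda_k(p)$ and set $r_k=\log p_k$, obtaining
\begin{align}
\Psi_k(r):=r_k+P_k\e^{-r_k}+R_k(r)=0,\qquad R_k=n_k+\sum_lP_l\frac{\pd n_k}{\pd p_l}. \label{lat}
\end{align}
In $\Psi$ the pressures are regarded as fixed parameters, given by Eq.~(\ref{press}).

Stability also becomes a nearest neighbor condition. Differentiating $BM=I$ and using Eq.~(\ref{dots}) gives $BGB=\dot B-B$, where $\dot B=-\sum_lP_l\,\pd B/\pd p_l$. Substituting $\eta_k=\sum_lB_{kl}p_l\xi_l$ in Eq.~(\ref{Gdef}) therefore yields
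\begin{align}
\mathcal Q=Q(\xi):=\langle\xi,K\xi\rangle,\qquad
K_{kl}=p_kp_l(\dot B-B)_{kl}=-p_k\frac{\pd\Psi_k}{\pd r_l}. \label{Kdef}
\end{align}
A stable state on the line has $Q\ge0$ on finitely supported sequences. A stable state on a ring has
\begin{align}
Q(\xi)\ge0\quad\text{whenever }\mu\cdot\xi=0,\qquad
\mu_l=-\frac{\pd}{\pd r_l}\sum_k\Lambda_k=1+\frac{\pd}{\pd r_l}\sum_kn_k. \label{con}
\end{align}
For periodic patterns these conditions are also sufficient, because $B$ is then invertible both on $\ell^2$ and on periodic sequences.

Suppose now that $P>0$. Then $R_k=\sum_\nu R_{k\nu}\e^{\nu\cdot r}$ with $R_{k\nu}\ge0$, where $\nu$ ranges over nonnegative multi-indices supported on $\{k-1,k,k+1\}$. In particular $\Psi_k$ is convex and increasing in $r_{k\pm1}$. Any solution of Eq.~(\ref{lat}) satisfies
\begin{align}
P_k\le-p_k\log p_k\le1/\e,\qquad K_{kk}\le P_k-p_k,\qquad K_{k,k+1}\le-p_kp_{k+1}<0, \label{basic}
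\end{align}
and the first inequality shows that $r$ is bounded. If $r$ and $r+\delta$ are both solutions, subtracting their equations gives
\begin{align}
(K\delta)_k=P_k\,\omega(-\delta_k)+p_k\sum_\nu R_{k\nu}\e^{\nu\cdot r}\omega(\nu\cdot\delta),
\qquad \omega(x)=\e^x-1-x\ge0, \label{two}
\end{align}
with $K$ evaluated at $r$. Finally, for sequences $y$ and $\phi$ with termwise product $y\phi$, we will use the standard identity
\begin{align}
Q(y\phi)=\sum_k\phi_k^2\,y_k(Ky)_k+\sum_k|K_{k,k+1}|\,y_ky_{k+1}(\phi_{k+1}-\phi_k)^2 . \label{gs}
\end{align}

\subsection{Evenly spaced arrays}

Consider the array with bumps of length $2\alpha$ and gaps of length $2\beta$. Write $D=\alpha+\beta$, $\Delta=\beta-\alpha$, and $f(x)=x\coth x$. Solving for $v_s$ gives
\begin{align}
\sqrt{p_{\rm bump}(s)}=\frac{\sinh s\beta}{\sinh sD},\qquad
\sqrt{p_{\rm gap}(s)}=\frac{\sinh s\alpha}{\sinh sD},\qquad
\gamma(s)=\frac{2\sinh s\alpha\,\sinh s\beta}{\sinh sD}. \label{arr}
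\end{align}
At $s=1$, this $D$ agrees with the one in Eq.~(\ref{block}). The value of $w*\chi$ at each edge is $\dot p_{\rm gap}-\dot p_{\rm bump}$, which equals
\begin{align}
T(D,\Delta)=\frac{\sinh\Delta}{\sinh D}\,[f(D)-f(\Delta)] . \label{T}
\end{align}

\begin{lemma}\label{exist}
An array is a regular stationary state if and only if $T(D,\Delta)=\tau$. Every $2$-periodic solution of Eq.~(\ref{lat}) with $P>0$ comes from such an array.
\end{lemma}

\begin{proof}
The condition is clearly necessary. Assume it holds and let $U=w*\chi$. Both pressures are positive because $f$ is increasing on $(0,\infty)$. So Eq.~(\ref{basic}) applies, and gives $\tau<-p_{\rm bump}\log p_{\rm bump}\le\sqrt{p_{\rm bump}}$. Differentiating the equation for $v_s$ in $s$ gives
\[
(U-\tau)''-(U-\tau)=\tau+4(v_1-\chi).
\]
The right side is positive in a gap, and at most $\tau-4\sqrt{p_{\rm bump}}<0$ in a bump. By the maximum principle and Hopf's lemma, $U<\tau$ in gaps, $U>\tau$ in bumps, and $U'\ne0$ at the edges.

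Given a $2$-periodic solution with $\e^{r_k}=p$ on bump sites and $\e^{r_k}=q$ on gap sites, take $\alpha=\lambda(p,q)$ and $\beta=\lambda(q,p)$. This array has coordinates $(p,q)$. Its own pressures and the prescribed ones both solve $\sum_lB_{kl}P_l=\ell_k$, so they agree, and $T=\tau$.
\end{proof}

For $P>0$, let $S_P$ be the set of $2$-periodic sequences $r$ with $(\e^{r_0},\e^{r_1})\in\mathcal D$ and $\Psi(r)\le0$.

\begin{lemma}\label{min}
If $S_P$ is nonempty, it has a least element $\bar r=\bar r(P)$, which solves Eq.~(\ref{lat}). The corresponding matrix $\bar K$ satisfies $\bar K\zeta=\kappa\zeta$ for some $2$-periodic $\zeta>0$ and $\kappa\ge0$, and $\bar K\ge0$. If $r$ is any solution of Eq.~(\ref{lat}), then $S_P$ is nonempty and $r\ge\bar r$.
\end{lemma}

\begin{proof}
The set $S_P$ is bounded below. It is closed under termwise minima because $\Psi_k$ is increasing in $r_{k\pm1}$, and under decreasing limits by continuity. So it has a least element. If $\Psi_k(\bar r)<0$ on one parity class, we could lower $\bar r$ slightly on that class and remain in $S_P$. Hence $\Psi(\bar r)=0$.

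On $2$-periodic sequences, $\bar K$ is a symmetric $2\times2$ matrix with negative off-diagonal entries, so its least eigenvalue $\kappa$ has a positive eigenvector $\zeta$. We have $\Psi_k(\bar r-\ve\zeta)=\ve\kappa\zeta_k\e^{-\bar r_k}+O(\ve^2)$, so minimality forces $\kappa\ge0$. Eq.~(\ref{gs}) with $y=\zeta$ then gives $\bar K\ge0$.

Let $r$ be any solution. Replacing $r_{k\pm1}$ by the infimum over their parity class makes $\Psi_k\le0$. Letting $r_k$ approach the infimum over its own class shows that the pair of infima belongs to $S_P$.
\end{proof}

\section{Multiple interacting bumps}

\subsection{Stable states on the line}

\begin{theorem}\label{line}
Let $\tau>0$. Up to translation, the stable states of Eq.~(\ref{field}) on the line are exactly:
\begin{enumerate}
\item[(i)] the rest state $U=0$;
\item[(ii)] if $\tau\le1/\e$, the single bump of length $\ell\ge1$ with $\ell\e^{-\ell}=\tau$;
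\item[(iii)] if $\tau<1/\e$, one array for each period in a half-line $[d(\tau),\infty)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\int w=0$, a state without edges is $U=0$, and an unbounded interval must be a gap. If there is such a gap, then $P=0$. But Eq.~(\ref{Gkk}) gives $P\ge p_k>0$ for every bounded gap of a stable state. So there is no bounded gap, and the state is a single bump. This case is due to \citet{amari77}: the bump exists when $\ell\e^{-\ell}=\tau$, and is stable when $G=-w(\ell)\ge0$.

Otherwise the edges are indexed by $\mathbb Z$ and $P>0$. By Lemma~\ref{min}, $y=r-\bar r$ is nonnegative and bounded. Eq.~(\ref{two}) with $\delta=-y$ gives
\begin{align}
(Ky)_k\le-\tfrac12P_ky_k^2 . \label{sub}
\end{align}
Take $\phi_k=(1-|k|/m)_+$ in Eq.~(\ref{gs}). The entries of $K$ are bounded, so
\begin{align}
0\le Q(y\phi)\le-\tfrac12\sum_kP_ky_k^3\phi_k^2+O(1/m). \label{liou}
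\end{align}
Letting $m\to\infty$ gives $y=0$. Thus $r=\bar r(P)$, and the state is an array by Eq.~(\ref{len}). Conversely, each $\bar r(P)$ gives a stable array by Lemmas~\ref{exist} and \ref{min}.

It remains to find the periods. On bump sites $\Psi_k\ge1+\log(P+\tau)$, so $S_P$ is empty if $P+\tau>1/\e$. If $\tau<1/\e$, take $r=-1$ on bump sites and $r=\log P$ on gap sites. As $P\to0$, the two values of $\Psi$ are $\e\tau-1+O(P)$ and $\log P+O(1)$, so $S_P$ is nonempty for small $P$.

The sets $S_P$ shrink as $P$ increases, so $\bar r(P)$ is nondecreasing. Let $P_*$ be the supremum of those $P$ for which $S_P$ is nonempty. The bound $P/\Gamma\le R_k\le-\bar r_k$ keeps $\Gamma$ away from zero as $P\uparrow P_*$, so $S_{P_*}$ is nonempty too. A one-sided limit of $\bar r$ at any $P\in(0,P_*]$ is a solution with $K\ge0$, and equals $\bar r(P)$ by Eq.~(\ref{liou}). Hence the period $\Lambda_0+\Lambda_1$ is continuous in $P$. It is strictly decreasing because distinct pressures give distinct solutions. As $P\to0$, the inequality $\bar K_{kk}\ge0$ gives $p_{\rm gap}\le P$, while $n_k$ stays bounded by monotonicity. The period therefore tends to infinity.
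\end{proof}

\subsection{Stable states on a ring}

On a ring, Eq.~(\ref{con}) permits $K$ to have one negative eigenvalue. A constraint of this kind can stabilize nonuniform states, as it does in phase separation \citep{carr84}. We must therefore exclude an array with a compressed stretch that is held in place by the remaining bumps.

\begin{theorem}\label{ring}
If $L\ge3$ and $\tau>0$, every stable state on the ring has at most $L+1$ bumps. There is an absolute constant $L_0$ such that, for all $L\ge L_0$ and $\tau>0$, every stable state other than $U=0$ is an array.
\end{theorem}

\begin{proof}
A state with one bump on the ring is an array, so let $L\ge3$ and consider a stable state with $N\ge2$ bumps. Indices are taken modulo $2N$, and $c,C$ denote positive absolute constants. By Eq.~(\ref{con}), $Q$ is not negative definite on any two-dimensional subspace. In particular:
\begin{quote}
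$(*)$ $Q$ cannot be negative on two vectors whose supports are disjoint and nonadjacent.
\end{quote}

\noindent{\bf Step 1: the pressure is positive.}
Since $\ell_k=\sum_lB_{kl}P_l$ and $B$ has nonnegative entries, $P+\tau>0$. For a gap $k$, the entry $B_{kk}$ is a sum of two terms $\varrho=\coth D/(2p_k)$, one for each edge. Differentiating Eq.~(\ref{block}) gives
\[
\frac{\dot\varrho-\varrho}{\varrho}=\frac P{p_k}-1-\frac1{\cosh^2D}\left(\frac{\dot\gamma}{\gamma}+\frac P{2p_k}+\frac{P+\tau}{2p_{k\pm1}}\right).
\]
By Eq.~(\ref{dots}), $\dot\gamma/\gamma>-1$. If $P\le0$, the right side is negative, so $K_{kk}<0$ at every gap. This contradicts $(*)$. Hence $P>0$, and Eqs.~(\ref{basic})--(\ref{gs}) apply.

By $(*)$, at most two sites have $K_{kk}<0$. At every other site, $\ell_k\ge B_{kk}P_k\ge P_k/p_k\ge1$. Thus $2N-2\le2L$, which is the first assertion.

We also have $1\le\mu_k\le C$. Apply Eq.~(\ref{con}) to the vector with entries $1/\mu_k$ at $k$ and $-1/\mu_{k+2}$ at $k+2$. This gives $0\le(P_k-p_k)/\mu_k^2+P_k$, so
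\begin{align}
p_k\le CP_k\quad\text{for all }k. \label{pP}
\end{align}

\noindent{\bf Step 2: comparison with a mirror image.}
Assume from now on that the state is not an array, so that $r$ is not $2$-periodic. Then some reflection through a site does not fix $r$. Label that site $0$. The reflected sequence also solves Eq.~(\ref{lat}), and $\delta_k=r_{-k}-r_k$ is odd and not identically zero. By Eq.~(\ref{two}), $J=K\delta$ is nonnegative, and is positive wherever $\delta_k\neq0$.

If $I$ is a maximal arc on which $\delta<0$, then
\[
Q(\delta1_I)=\sum_{k\in I}\delta_kJ_k-\sum_{k\in I,\ l\notin I}K_{kl}\delta_k\delta_l<0 .
\]
By $(*)$ there is only one such arc. It avoids the fixed sites $0$ and $N$, and $\{\delta>0\}$ is its mirror image. Consequently $\delta_k>0$ implies $\delta_{k\pm1}\ge0$.

At a site with $\delta_k>0$, reflection symmetry and Eq.~(\ref{two}) give
\[
J_{-k}=P_k\,\omega(\delta_k)+p_k\e^{\delta_k}\sum_\nu R_{k\nu}\e^{\nu\cdot r}\e^{\nu\cdot\delta}\omega(-\nu\cdot\delta).
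\]
Here $\nu\cdot\delta\ge0$, and $\e^x\omega(-x)\ge\omega(x)$ for $x\ge0$. So $J_{-k}-J_k\ge2P_k(\sinh\delta_k-\delta_k)\ge P_k\delta_k^3/3$. Pairing $k$ with $-k$ yields
\begin{align}
Q(\delta)\le-\tfrac16\sum_kP_k\delta_k^4 . \label{quart}
\end{align}

The vector $\delta$ violates the constraint only at second order. The convex function $-\sum_k\Lambda_k$ has gradient $\mu$ at $r$ and takes the same value at $r$ and $r+\delta$. The segment between them stays in $\Omega$ and satisfies Eq.~(\ref{pP}). Taylor's theorem therefore gives
\[
0\le b:=-\mu\cdot\delta\le C\sum_kP_k\delta_k^2 .
\]
For any $z\ge0$ with $\sum z_k=1$, we have $\mu\cdot z\ge1$, and $\delta+bz/(\mu\cdot z)$ satisfies the constraint. Hence
\begin{align}
\tfrac16\sum_kP_k\delta_k^4\le2b\,J\cdot z+b^2\max(Q(z),0). \label{key}
\end{align}
We will use two choices of $z$.

\medskip\noindent{\bf Step 3: the pressure is not small.}
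At least $N/2$ gaps have $\delta_k\ge0$. Let $z$ be uniform on these gaps, and put $Z=\sum_k\sqrt{P_k}\,\delta_k^2$. On the support of $z$, Eqs.~(\ref{two}) and (\ref{pP}) and Taylor's theorem give
\[
J_k\le\tfrac12P\delta_k^2+CP\sum_{|l-k|\le1}P_l\delta_l^2 .
\]
Thus $J\cdot z\le C\sqrt P\,Z/N$. Also $b\le CZ$, and $Q(z)\le2P/N$ by Eq.~(\ref{basic}). The left side of Eq.~(\ref{key}) is at least $Z^2/(12N)$. It follows that $P\ge c$.

Eq.~(\ref{basic}) now confines both $r$ and $\bar r$ to a fixed bounded range. Since $\ell_k\le-r_k$, we have $N\ge cL$, and it suffices to reach a contradiction for large $N$. Since $\bar r\le r$, the neighboring pairs of $\e^{\bar r}$ also lie in $\Omega$. The entries of $K$ and $\bar K$ are bounded by $C$, and their nearest neighbor entries are at most $-c$. We may therefore normalize $\zeta$ so that $c\le\zeta_k\le C$.

\medskip\noindent{\bf Step 4: the state is close to an array.}
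Let $y=r-\bar r\ge0$ and $m_i=\sum_ky_k^i>0$. By Eq.~(\ref{two}), both $|(Ky)_k|$ and $|(\bar Ky)_k|$ are at most $C\sum_{|l-k|\le1}y_l^2$. Since $\kappa\,\zeta\cdot y=\zeta\cdot\bar Ky$, we obtain $\kappa\le Cm_2/m_1$. The entries in row $k$ of $K-\bar K$ are bounded by $C\sum_{|l-k|\le1}y_l$. Using $m_1^2\le2Nm_2$, we find
\[
Q(\zeta)\le CN\kappa+Cm_1\le CNm_2/m_1 .
\]
Apply Eq.~(\ref{con}) to $y-h\zeta$, where $h=(\mu\cdot y)/(\mu\cdot\zeta)\le Cm_1/N$. By Eq.~(\ref{sub}),
\[
cm_3\le Chm_2+Ch^2Nm_2/m_1\le Cm_1m_2/N .
\]
Together with $m_2^2\le m_1m_3$, this gives
\begin{align}
m_3\le Cm_1^3/N^2,\qquad m_2\le Cm_1^2/N . \label{mom}
\end{align}

By H\"older's inequality there is an absolute $\ve>0$ such that any set of at most $\ve N$ sites carries at most a tenth of $m_1$. For large $N$ we can thus cut the ring into four consecutive arcs, each carrying more than $m_1/10$, and each of them has more than $\ve N$ sites. Choose two cutoffs $\phi$, equal to one on the first and third arc respectively, with disjoint nonadjacent supports and increments at most $C/N$. By $(*)$, one of them has $Q(y\phi)\ge0$. On its arc $I$, H\"older's inequality and Eqs.~(\ref{gs}), (\ref{sub}) and (\ref{mom}) give
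\[
c\,m_1^3/N^2\le\sum_{k\in I}y_k^3\le Cm_2/N^2\le Cm_1^2/N^3 .
\]
So $m_1\le C/N$ and $m_3\le C/N^5$. Therefore $\max_ky_k$, $\kappa$, and all entries of $K-\bar K$ are bounded by $CN^{-5/3}$.

\medskip\noindent{\bf Step 5: restoring the constraint near the mirror site.}
Write $\|\nabla\phi\|^2=\sum_k(\phi_{k+1}-\phi_k)^2$. Step 4 and Eq.~(\ref{gs}), applied to $\bar K$ and $\zeta$, give
\begin{align}
c\|\nabla\phi\|^2-CN^{-5/3}\|\phi\|^2\le Q(\zeta\phi)\le C\|\nabla\phi\|^2+CN^{-5/3}\|\phi\|^2 \label{equiv}
\end{align}
for every $\phi$. Let $S=\sum_k\delta_k^2$ and take $\phi=\delta/\zeta$. Since $Q(\delta)<0$, we have $\|\nabla\phi\|^2\le CN^{-5/3}S$. Since $\delta_0=0$, it follows that $\delta_k^2\le C|k|N^{-5/3}S$.

Now let $z_k$ be proportional to $\zeta_k(\sqrt N-|k|)_+$, with $\sum z_k=1$. Because $J_k\le C\sum_{|l-k|\le1}\delta_l^2$, we have $J\cdot z\le CN^{-7/6}S$. Eq.~(\ref{equiv}) gives $Q(z)\le CN^{-3/2}$, and $b\le CS$. Substituting in Eq.~(\ref{key}),
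\[
cS^2N^{-1}\le CS^2N^{-7/6}.
\]
This is impossible once $N$ exceeds an absolute constant.
\end{proof}

\section{Network capacity}

We define the capacity of a ring as the largest number of bumps in a stable state. Existence alone gives no bound that is uniform in $\A$. Indeed $T(D,0)=0$ and $T(D,D/2)\sim D^2/8$ as $D\to0$, so Lemma~\ref{exist} provides stationary arrays whose number of bumps is of order $L\sqrt{\A/\theta}$ as $\A\to\infty$.

For $L\ge L_0$, Theorem~\ref{ring} reduces the capacity problem to the stability of arrays. We treat this by a Bloch decomposition, as in \citet{kolodina17}. In our coordinates the resulting condition is explicit and monotone.

\begin{theorem}\label{cap}
Let $f(x)=x\coth x$ and $\Sigma=f(\alpha)+f(\beta)$.
\begin{enumerate}
\item[(a)] A stationary array with $N\ge2$ bumps on a ring, so that $D=L/N$, is stable if and only if
\begin{align}
f(2D)-1-\Sigma\ \ge\ \left[(f(\beta)-f(\alpha))^2+\frac{\cos^2(\pi/N)}{\cosh^2D}\,(1+\Sigma-f(D))^2\right]^{1/2}. \label{crit}
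\end{align}
On the line, the same criterion holds with $\cos(\pi/N)$ replaced by $1$.
\item[(b)] For $L>0$ and $N\ge2$ there is at most one stable array with $N$ bumps, up to rotation. It exists if and only if
\begin{align}
\frac{\sinh D}{\cosh D+\cos(\pi/N)}>\frac1D+\frac1{\sinh D} \label{ceil}
\end{align}
and $\theta/\A\le T(D,\Delta_N)$. Here $\Delta_N\in(0,D)$ is the unique value of $\beta-\alpha$ giving equality in Eq.~(\ref{crit}).
\item[(c)] Let $d_*=2D_*\approx4.038$, where $D_*>0$ solves $D(\cosh D-2)=\sinh D$. For fixed $L$ and $\theta$, the largest number of bumps in a stable array is nondecreasing in $\A$ and eventually constant, with final value $2L/d_*+O(1)$. For $L\ge L_0$ this largest number is the capacity. On the line, $d(\tau)>d_*$ for $0<\tau<1/\e$, and $d(\tau)\to d_*$ as $\tau\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By Eqs.~(\ref{block}) and (\ref{arr}), the diagonal entries of $B(s)$ at bumps and gaps, and its nearest neighbor entry, are respectively
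\[
\frac{\sinh2sD}{2\sinh^2s\beta},\qquad \frac{\sinh2sD}{2\sinh^2s\alpha},\qquad \frac{\sinh sD}{2\sinh s\alpha\,\sinh s\beta}.
\]
Their logarithmic derivatives at $s=1$ are $f(2D)-2f(\beta)$, $f(2D)-2f(\alpha)$, and $f(D)-\Sigma$. On sequences with $\xi_{k+2}=\e^{i\psi}\xi_k$, the matrix $K$ is therefore congruent, by a diagonal matrix, to
\[
\begin{pmatrix}f(2D)-1-2f(\beta)&-\rho\\-\rho&f(2D)-1-2f(\alpha)\end{pmatrix},
\qquad \rho=\frac{|\cos(\psi/2)|}{\cosh D}\,(1+\Sigma-f(D)).
\]
On the line all $\psi$ occur, and $\psi=0$ is the most restrictive. On the ring, $\psi\in(2\pi/N)\mathbb Z$, and the constraint in Eq.~(\ref{con}) affects only $\psi=0$. Among the other values, $\psi=2\pi/N$ is the most restrictive, and its block is nonnegative exactly when Eq.~(\ref{crit}) holds. In that case the diagonal of $K$ is nonnegative. A $2$-periodic vector satisfying the constraint has entries of opposite sign, so $Q\ge0$ on it as well.

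(b) We have $2f(D/2)=f(D)+D/\sinh D$ and $f(2D)=f(D)+D\tanh D$. Since $f$ is strictly convex, $\Sigma$ increases strictly with $\Delta\ge0$ at fixed $D$, and $1+\Sigma-f(D)>0$. The left side of Eq.~(\ref{crit}) thus decreases strictly with $\Delta$, while the right side increases. The inequality fails as $\Delta\to D$, because $f(2D)<2f(D)$. At $\Delta=0$, the two identities show that strict inequality is equivalent to Eq.~(\ref{ceil}). Since $\tau>0$ requires $\Delta>0$, the stable values of $\Delta$ form the interval $(0,\Delta_N]$ if Eq.~(\ref{ceil}) holds, and there are none otherwise.

Next, $T=\int_0^{D-\Delta}w_D$, where $w_D$ is the $2D$-periodized weight. Taking $X_i=\ep_i$ in Eq.~(\ref{form}) gives
\[
\mathcal Q=-4Nw_D(2\alpha)=4N\,\pd_\Delta T=4N\,\frac{\cosh\Delta}{\sinh D}\,[f(D)-1-\Delta\tanh\Delta].
\]
The bracket decreases strictly in $\Delta$ and is nonnegative at $\Delta_N$. So $T$ increases strictly from zero on $[0,\Delta_N]$, and Lemma~\ref{exist} completes the proof of (b). For $N=1$, the last display is the only stability condition, and the admissible values of $\tau$ again form an interval starting at zero.

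(c) The left side of Eq.~(\ref{ceil}) increases with $D$ and the right side decreases. So the inequality holds exactly when $D$ exceeds some $D_N>0$. With $\cos(\pi/N)$ replaced by $1$, equality reads $D(\cosh D-2)=\sinh D$. The implicit function theorem gives $D_N=D_*+O(N^{-2})$, so the largest $N$ with $ND_N<L$ is $L/D_*+O(1)$. The ring statements now follow from (b) and Theorem~\ref{ring}. On the line, the same monotonicity shows that a stable array has $D>D_*$, and that any $D>D_*$ supports a stable array for all small $\tau$.
\end{proof}

For example, take $L=180$ and $\theta=0.25$, as in \citet{krishnan18}. For $N=89$ the left side of Eq.~(\ref{ceil}) exceeds $0.766$ and the right side is below $0.764$. For $N\ge90$ the left side is below $0.762$ and the right side exceeds $0.775$. Thus an array of 89 bumps is stable for large $\A$, and no array of 90 or more is stable for any $\A$.

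For $N=75$ and $\Delta=1.1$, the two sides of Eq.~(\ref{crit}) are approximately $0.805$ and $0.774$, and $T\approx0.260$. So the largest stable array has between 75 and 89 bumps for every $\A\ge1$. We have not shown that $L_0\le180$. For arbitrary stable states on this particular ring, the bound we have proved is 181.

\section{Extensions to other weight functions}

The wizard hat is a limit of differences of exponentials. Even spacing on the line persists when excitation and inhibition have distinct length scales and are not balanced. Consider
\begin{align}
w(x)=a\e^{-\sigma|x|}-\e^{-|x|},\qquad \sigma>1,\quad a\ge\sqrt\sigma . \label{dexp}
\end{align}
Up to scaling, this family contains every lateral inhibitory difference of exponentials with $\int w\ge0$, which is the case $a\ge\sigma$. It also contains a range of weights dominated by inhibition.

\begin{theorem}\label{twoexp}
For the weight in Eq.~(\ref{dexp}) and any real threshold $\theta$, every stable state on the line with more than two edges is an array.
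\end{theorem}

\begin{proof}
Sections~\ref{stabsec} and \ref{coord} apply unchanged. Constants may now depend on the state. Write $p_k=p_k(1)$, $q_k=p_k(\sigma)$, and $b=a/\sigma$. Then
\[
U=2bv_\sigma-2v_1,\qquad G=M(1)-aM(\sigma)\ge0 .
\]
Define the pressure by $P_k=p_k-bq_k$. By Eq.~(\ref{match}), it increases by $\theta+1-b$ from a gap to an adjacent bump, so it depends only on the type of interval. For bounded intervals, $G_{kk}\ge0$ gives $p_k\ge aq_k>q_k$, and hence $P_k>0$. An unbounded interval has zero pressure, so no bounded interval has its type. A state with more than two edges therefore has edges indexed by $\mathbb Z$.

We check that Lemma~\ref{red} applies at both scales. Since $\Gamma$ decreases in each argument, $|\gamma_k(1)|<|\gamma_k(\sigma)|$. Displacing one edge gives $a\gamma_k(\sigma)-\gamma_k(1)\ge a-1$. Together these imply $\gamma_k(\sigma)\ge(a-1)/(a+1)$. By Eq.~(\ref{pM}), $\ell_k\le-\log P_k$, so $q_k=\e^{-\sigma\ell_k-n_k(q)}\ge c$. Thus $B(q)$ is bounded and uniformly positive definite, and
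\[
M(1)\ge aM(\sigma)=aB(q)^{-1}\ge cI .
\]
Let $Y_-$ and $Y_+$ be the sums of $(-1)^{j-k-1}\e^{-|x_j-x_k|}$ over $j<k$ and $j>k$. They lie in $(0,1)$, and $\gamma_k(1)=1-Y_--Y_+$. The principal minor of $M(1)$ on $\{k-1,k\}$ is
\[
\det\begin{pmatrix}Y_-(1-Y_+)&-Y_-Y_+\\-Y_-Y_+&Y_+(1-Y_-)\end{pmatrix}=Y_-Y_+\gamma_k(1).
\]
Hence $\gamma_k(1)\ge c$ and $M(1)=B(p)^{-1}$. Inverting the operator inequality gives $B(q)\ge aB(p)$.

Set $r_k=\log q_k$. Eq.~(\ref{len}) at the two scales gives $\Lambda_k(q)-\sigma\Lambda_k(bq+P)=0$, where $bq+P$ is the sequence $(bq_k+P_k)$. That is,
\[
\Psi_k(r):=\big[\sigma\log(b\e^{r_k}+P_k)-r_k\big]+R_k=0,\qquad R_k=\sigma n_k(bq+P)-n_k(q).
\]
The matrix $K_{kl}=-q_k\,\pd\Psi_k/\pd r_l=q_kq_l(B(q)-aB(p))_{kl}$ is bounded, symmetric and nonnegative definite. The term in brackets has positive second derivative and tends to $+\infty$ as $r_k\to-\infty$.

For $0\le q'\le q$, put $p'=bq'+P$. Then $q'\le p'\le p$, since $p'_k-q'_k$ is affine in $q'_k$ and positive at both ends. The first and second partial derivatives of $R_k$ in $q'$ are
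\[
a\,\pd n_k(p')-\pd n_k(q')\ge0,\qquad \frac{a^2}\sigma\,\pd^2n_k(p')-\pd^2n_k(q')\ge0,
\]
by Eq.~(\ref{series}) and $a^2\ge\sigma$. So on $\{r'\le r\}$, the function $R_k$ is nonnegative, nondecreasing, and convex along segments with nonnegative direction.

The construction in Lemma~\ref{min}, restricted to this set, gives a $2$-periodic solution $\bar r\le r$. Convexity along the segment from $\bar r$ to $r$ gives $(Ky)_k\le-cy_k^2$ for $y=r-\bar r$. The off-diagonal entries of $K$ are nonpositive, so the cutoff argument in Eq.~(\ref{liou}) applies and gives $y=0$.
\end{proof}

\section{Discussion}

We have determined all linearly stable stationary states of a standard bump attractor model, on the line and on sufficiently long rings. On such a ring, a stable state is specified by the number of bumps and one common phase. The separations between items are not free parameters of any stable state. Memory for the individual positions of several items therefore relies on slow transients or on unstable states, although the drift of distant bumps is exponentially slow.

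This bears on the comparison between slots and resources. \citet{krishnan18} found that errors over a finite delay grow gradually with load, as resource models predict. The stable states, however, obey a hard limit that depends on the ratio of domain size to synaptic footprint and cannot be raised by strengthening synapses. Arrays beyond that limit exist, but are unstable to perturbations that break their periodicity. Exactly periodic initial data do not excite these perturbations, whereas noise generally does. This is consistent with the nearly constant capacity in the noisy simulations of \citet{krishnan18}, though we do not derive the value they observed.

Several questions remain. Our proof does not give a numerical value for $L_0$, and we do not know whether irregular stable states occur on shorter rings. We have studied linear stability of stationary states, and have not proved convergence of trajectories or estimated lifetimes under noise. The reduction uses both the Heaviside firing rate and the exponential form of the weights. Some restriction on the weights is necessary, since oscillatory coupling can bind bumps into stable finite groups \citep{laing02}. Identifying which lateral inhibitory weights force even spacing would show what connectivity a network needs in order to hold irregular arrangements of items permanently.

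\end{document}
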